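# Optimal Exact Recovery on Latent Space Graphs: Gradient-Trained Graph Neural Networks Reach the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-supervised node classification when each node has a hidden type in an arbitrary compact space, and the types determine the labels, the edge probabilities and the means of Gaussian features. The model includes the multi-class Contextual Stochastic Block Model (CSBM), its XOR and degree-corrected versions, and sparsely sampled geometric graphs with unobserved positions. For diverging degree, we determine the optimal error exponent and the sharp threshold for exact recovery, also when the feature dimension exceeds the number of nodes. We prove that one generic procedure attains these limits in every such model: a message-passing network with spectral inputs, trained from random initialization by gradient descent on the cross-entropy loss, with edge dropping and feature noise. Any diverging number of labels suffices, and neither the width nor the number of gradient steps depends on the size of the graph. For networks of depth $L$ without spectral inputs, the best exponent is given by the same formula on Weisfeiler–Leman colors, and it can be strictly smaller at every depth.

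## 1. Introduction

Graph Neural Networks (GNNs) are trained without a model of how the graph arose. A basic question is whether they can compete with the best estimator that knows the model. The usual test case is the Contextual Stochastic Block Model (CSBM) [1].

Wang and Wang [2] found the threshold for exact recovery in the semi-supervised CSBM with two symmetric classes. They showed that a linear graph convolutional network reaches it once its self-loop weight is set by a formula derived from that model. Their theorem on gradient-based training uses a constant fraction of the $N$ labels and feature dimension $o(\log^2N)$. They left open whether a trained network is optimal below the threshold, what happens in XOR and geometric models, and which architectures meet the information-theoretic (IT) limits.

We consider three questions, without assuming any block structure.

1. What is the best possible accuracy, and when can all nodes be classified correctly?
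2. Can a generic GNN trained by gradient descent reach this accuracy, and from how many labels?
3. How much accuracy is lost by using only $L$ rounds of message passing?

The main obstacle is that exact recovery depends on nodes whose neighborhoods have probability about $1/N$. A small training set contains no such nodes. We overcome this by thinning the data. At degree scale $q$, an atypical neighborhood has probability roughly $e^{-qJ}$. After thinning the graph to a constant degree scale $k$ and adding matching feature noise, the same normalized neighborhood has probability roughly $e^{-kJ}$, with the same $J$. A bounded number of labeled nodes then displays every kind of neighborhood that matters in the full graph.

### 1.1 Related work

*Exact recovery in block models.* Sharp thresholds and optimal exponents are known for block models [3–6], where they are governed by the Chernoff–Hellinger divergence of Abbe and Sandon [4]. Node features are treated in [7, 8, 2], and degree corrections in [9]. These results use estimators designed for the model at hand.

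*Latent space models.* Consistent classification from spectral embeddings was proved in [10], and error rates for a parametric family of latent space models in [11]. For geometric block models, [12] gives a sharp threshold when the positions are observed, and [13] gives bounds when they are hidden. Those two papers use a shrinking connection radius, which we do not treat.

*GNNs on random graphs.* Baranwal et al. [14] study separability after graph convolution. The value of depth at bounded degree is analyzed for a fixed classifier in [15], and risk bounds for least-squares GNNs are given in [16]. Duranthon and Zdeborová [17] observe a gap between trained GNNs and the conjectured optimum at bounded degree.

The link between message passing and the Weisfeiler–Leman test is due to [18, 19]. The colors used below are the iterated degree measures of [20], which [21] connects to GNNs. Large-graph limits of GNNs and the role of positional encodings are studied in [22]. These works on expressivity describe typical nodes, whereas we need large deviations.

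*Thinning and training.* Edge dropping was introduced as DropEdge in [23]. Wager et al. [24, 25] showed that thinning Poisson or Gaussian data can preserve the Bayes boundary and improve error exponents. That idea is the starting point for our training scheme. The optimization step in our proof is a conjugate-kernel argument in the style of Daniely [26].

### 1.2 Main contributions

1. We find the optimal error exponent $I$ and the exact recovery threshold for a nonparametric class of graphs with features (Theorems 3.2 and 3.4).
2. We prove a transfer principle. For every network with bounded Lipschitz constants, however it was trained, loss $e^{-sk}$ on the thinned graph implies error at most about $e^{-sq}$ on the full graph (Theorem 3.3).
3. We show that gradient descent on one fixed type of architecture attains every exponent below $I$, from any diverging number of labels (Theorem 3.4).
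4. We find the exact exponent of depth-$L$ message passing (Theorem 3.6), and show that training without thinning can miss the threshold (Proposition 3.7).

## 2. Preliminaries

### 2.1 Contextual latent space model

Let $\mathcal X$ be a compact metric space with a probability measure $\nu$ of full support. We fix three functions:

- a continuous, nonconstant label map $y$ from $\mathcal X$ to a finite set $\mathcal Y$;
- a continuous mean map $m:\mathcal X\to\mathbb R^p$;
- a bounded, symmetric, measurable kernel $K:\mathcal X^2\to[0,\infty)$ such that $\xi\mapsto K(\xi,\cdot)$ is continuous into $L^1(\nu)$.

The kernel may vanish, have jumps and have infinite rank. We write $K_\xi$ for the measure $K(\xi,\cdot)\nu$.

**Definition 2.1.** Draw hidden types $\xi_1,\dots,\xi_N$ independently from $\nu$, and set $y_i=y(\xi_i)$. Given the types, the edges and the features are independent. The edges $A_{ij}$, $i<j$, are mutually independent, and
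$$\mathbb P(A_{ij}=1)=\frac qN K(\xi_i,\xi_j),\qquad X_i=\sqrt q\,Um(\xi_i)+z_i\in\mathbb R^d,$$
with independent standard Gaussian vectors $z_i$.

In the *low-dimensional* case, $d=p$ and $U$ is the identity. In the *high-dimensional* case, $d\to\infty$, the unobserved matrix $U$ has independent $\mathcal N(0,1/d)$ entries, and $\Sigma=\int mm^\top d\nu$ is invertible.

### 2.2 Semi-supervised node classification

We observe $A$, $X$ and the labels on an independent, uniformly random set $\mathbb L$ of $n$ nodes. Let $\mathbb U$ be its complement. The mismatch ratio of an estimator $\widehat y$ is
$$\psi=\frac1{|\mathbb U|}\,\bigl|\{i\in\mathbb U:\widehat y_i\ne y_i\}\bigr|.$$
Exact recovery is the event $\psi=0$.

### 2.3 Message-passing networks

The input is a graph $A$, a normalization $w$, node inputs $x_i$ and positional encodings $u_i$, which may be absent. A network of depth $L$ computes
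$$h_i^0=x_i,\qquad h_i^\ell=F_\ell\Big(h_i^{\ell-1},\ \frac1w\sum_jA_{ij}\,G_\ell(h_j^{\ell-1},u_j)\Big),\qquad g_i=R(h_i^L)\in\mathbb R^{\mathcal Y}.\tag{2.1}$$
It predicts $\arg\max_c g_{i,c}$. We call it a *$B$-network* if all the maps $F_\ell,G_\ell,R$ are $B$-Lipschitz and $|G_\ell|\le B$. The hidden dimensions are arbitrary.

The *tanh network of width $M$* has hidden states in $\mathbb R^M$, a linear readout, and
$$G_\ell(h,u)=M^{-1/2}\tanh\big(V_\ell(h,u,1)\big),\qquad F_\ell(h,h')=M^{-1/2}\tanh\big(W_\ell(h,h',1)\big).$$

## 3. Main results

**Assumption 3.1.** The objects $\mathcal X,\nu,y,m,K$ and the depth $L\ge1$ are fixed. As $N\to\infty$,
$$q\to\infty,\qquad q=o(N),\qquad n\to\infty,\qquad \limsup n/N<1,\qquad d/(Nq)\to\kappa\in[0,\infty).$$

This assumption is in force throughout. For vectors $m,m'$ and finite measures $\alpha=f\lambda$, $\alpha'=f'\lambda$, define
$$D(m,\alpha;m',\alpha')=\sup_{0<t<1}D_t,\qquad D_t=\frac{t(1-t)}2|m-m'|^2+\int\big(tf+(1-t)f'-f^tf'^{\,1-t}\big)\,d\lambda .$$
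Let $Q=\Sigma(\Sigma+\kappa\,\mathrm{Id})^{-1}$ in the high-dimensional case, and $Q=\mathrm{Id}$ otherwise. The rate is
$$I=\min_{y(\xi)\ne y(\xi')}D\big(Q^{1/2}m(\xi),K_\xi;\ Q^{1/2}m(\xi'),K_{\xi'}\big).\tag{3.1}$$

### 3.1 Information-theoretic limits

**Theorem 3.2 (Impossibility).** Let $\varepsilon>0$ satisfy $Ne^{-(I+\varepsilon)q}\to\infty$. Every estimator, even one that knows the model, satisfies
$$\mathbb P\big(\psi\ge e^{-(I+\varepsilon)q}\big)\to1 .$$

The proof finds many nodes whose labels remain ambiguous when all other types are revealed. A resampling argument then shows that no estimator can be right about nearly all of them.

### 3.2 Spectral inputs

The preprocessing uses no labels. It combines edge splitting, as in [3], with a hollowed Gram matrix, as in [7, 2].

**Algorithm 1** (parameters $\delta,\eta\in(0,1)$).

1. Move each edge independently, with probability $\delta$, to a graph $A^0$. Call the remaining graph $A^1$.
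2. In $A^0$, delete all edges at nodes of degree above $q^{3/2}$. Form the matrix of orthonormal eigenvectors whose eigenvalues exceed $\eta\delta q$ in modulus. Let $u_j$ be $\sqrt N$ times its $j$th row.
3. In the low-dimensional case, set $x_i=X_i/\sqrt q$.
4. In the high-dimensional case, split $X_i=(X_i^0,X_i^1)$, with $\lceil\delta d\rceil$ coordinates in $X_i^0$. Let $e_j$ be $\sqrt N$ times the $j$th row of the top $p$ eigenvectors of the Gram matrix of the $X_i^0$. Set
$$\Gamma=\frac1{N\sqrt q}\sum_jX_j^1e_j^\top,\qquad x_i=(\Gamma^\top\Gamma)^{-1/2}\,\frac1{Nq}\sum_{j\ne i}\langle X_i^1,X_j^1\rangle\,e_j .$$

We always take $\eta$ different from the moduli of the eigenvalues of $K$ on $L^2(\nu)$.

### 3.3 From thinned training to the full graph

The *test input* is $(A^1,x,u)$ with $w=q$. For a constant $k\ge1$, the *training input* is obtained by keeping each edge of $A^1$ independently with probability $k/q$, adding independent $\mathcal N(0,\mathrm{Id}/k)$ noise to each $x_i$, and taking $w=k$. The training loss is the cross-entropy of the logits $kg_i$ on this input:
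$$\mathcal L=\frac1n\sum_{i\in\mathbb L}\log\sum_{c\in\mathcal Y}\exp\big(k(g_{i,c}-g_{i,y_i})\big).$$

**Theorem 3.3 (Transfer).** Fix $\delta,\eta,B$ and $0<\varepsilon<s$. With probability tending to one as $N\to\infty$ and then $k\to\infty$, every $B$-network with $\mathcal L\le e^{-sk}$ satisfies $\psi\le e^{-(s-\varepsilon)q}$ on the test input.

The conclusion holds for all $B$-networks simultaneously, so the network may depend on the data in any way.

### 3.4 Performance of gradient-based training

**Algorithm 2** (parameters $s,k,M$).

1. Draw the training input once.
2. Take a tanh network of width $M$ with logits $kg_i=\Theta h_i^L$. Initialize $V_\ell,W_\ell$ with independent standard Gaussian entries, and set $\Theta=0$.
3. Run $T=\lceil e^{sk}\rceil$ steps of gradient descent on $\mathcal L$ in all the weights, with step size $1$.
4. Apply the resulting network to the test input.

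**Theorem 3.4 (Optimality of training).** Let $0<\varepsilon<s<I$. Choose, in this order, $\delta$ small enough, $\eta$ small enough, $k$ large enough and $M$ large enough, all independent of $N$. Then Algorithms 1 and 2 satisfy
$$\liminf_{N\to\infty}\mathbb P\big(\psi\le e^{-(s-\varepsilon)q}\big)\ge1-\varepsilon .$$

The algorithms use the normalization $q$ and the dimension $p$. The model affects only how small or large the other parameters must be. Letting the parameters vary slowly with $N$ gives $\psi\le e^{-(I-o(1))q}$ with probability tending to one, which matches Theorem 3.2. Since $\psi<1/N$ forces $\psi=0$, we obtain the threshold.

**Corollary 3.5 (Exact recovery).** Let $q=\log N$. If $I<1$, every estimator fails at exact recovery with probability tending to one. If $I>1$, a network of constant size, trained for a constant number of steps on any diverging number of labels, succeeds with probability arbitrarily close to one.

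### 3.5 The limits of message passing

In this subsection the features are low-dimensional and there is no spectral step. Thus $A^1=A$, $x_i=X_i/\sqrt q$, and $u$ is absent. Define the Weisfeiler–Leman colors
$$\chi_0(\xi)=m(\xi),\qquad \chi_\ell(\xi)=\big(\chi_{\ell-1}(\xi),\ (\chi_{\ell-1})_\#K_\xi\big),$$
where $\#$ denotes pushforward and measures carry the weak topology. Put
$$I_L=\min_{y(\xi)\ne y(\xi')}D\big(m(\xi),(\chi_{L-1})_\#K_\xi;\ m(\xi'),(\chi_{L-1})_\#K_{\xi'}\big).\tag{3.2}$$
By data processing, $I_1\le I_2\le\dots\le I$.

**Theorem 3.6 (Exponent at depth $L$).**

(a) Without the spectral step, Theorem 3.4 holds with $I_L$ in place of $I$.

(b) For each $N$, fix any rule that classifies a node from its rooted radius-$L$ neighborhood with features, up to isomorphism. If $\varepsilon>0$ and $Ne^{-(I_L+\varepsilon)q}\to\infty$, then $\mathbb P(\psi\ge e^{-(I_L+\varepsilon)q})\to1$.

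Thinning cannot simply be omitted, even in the CSBM.

**Proposition 3.7.** Let $\mathcal X=\mathcal Y=\{\pm1\}$ with uniform $\nu$ and $y(\xi)=\xi$. Let $m(\xi)=\mu\xi\in\mathbb R$ with $\mu>0$, and let $K$ equal $a$ within classes and $b$ between them. Take $L=1$ and $q=\log N$. Run Algorithm 2 with $k=q$ and no added noise, for any fixed number $T\ge1$ of steps. If
$$\mu^2\big(1+(a-b)^2/4\big)^2<2,$$
then $\lim_{M\to\infty}\limsup_{N\to\infty}\mathbb P(\psi=0)=0$.

This condition holds for small $\mu$, however far $a$ and $b$ are above the threshold.

## 4. Examples

**The CSBM.** Take the two-class model of Proposition 3.7, with any $\kappa$. Then
$$I=\frac12\Big[(\sqrt a-\sqrt b)^2+\frac{\mu^4}{\mu^2+\kappa}\Big].$$
With signal strength $\theta^2=\mu^2q$, this is the rate $I(a_\tau,b_\tau,c_\tau)$ of [2], here for independent labels and a Gaussian signal direction. A trained network attains it below the threshold as well, and for $d$ as large as order $Nq$.

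**XOR features.** Keep the same graph. Give one class the means $(\pm\mu,0)$ and the other the means $(0,\pm\mu)$, in dimension two. Then $I_1=I=\frac12(\sqrt a-\sqrt b)^2+\mu^2/4$.

**Hidden geometry.** Give each node a uniform label $y\in\{\pm1\}$, the mean $\mu y$, and a hidden uniform position on a circle of length one. Fix $0<r_0<r_1\le1/2$. Let $K=a$ for pairs with equal labels within distance $r_1$ and for pairs with different labels within distance $r_0$. Let $K=0$ otherwise.

For types with opposite labels, the supports of $K_\xi$ and $K_{\xi'}$ have equal measure. Each has a part of measure at least $r_1-r_0$ outside the other, with equality when the positions agree. For $\mu>0$, the colors record only the label. Therefore
$$I=a(r_1-r_0)+\frac{\mu^2}2,\qquad I_L=a(\sqrt{r_1}-\sqrt{r_0})^2+\frac{\mu^2}2\quad\text{for every }L .$$
For $\mu=0$ the colors are constant, so $I_L=0$, while $I$ can be arbitrarily large. No fixed depth replaces the spectral inputs in this model.

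## 5. Discussion and conclusion

For diverging degree, a generic trained GNN is statistically optimal throughout this class of models. The spectral inputs reveal the types of a node's neighbors, and thinning exposes the network to rare neighborhoods.

The results have several limitations. The constants are not explicit, and the number of steps is exponential in $k$. The gradient descent analysis takes place in a regime where the hidden weights move little, although Theorem 3.3 applies equally to networks that learn features. The feature noise is isotropic Gaussian with known variance. Bounded degree, shrinking connection radii and latent spaces of growing dimension are not covered.

## Appendix A. Information-theoretic limits

Below, "w.h.p." means with probability tending to one, and $C$ denotes constants that may change from line to line.

### A.1 Properties of the divergence

Let $H(\rho|\alpha)=\int(r\log r-r+1)\,d\alpha$ if $\rho=r\alpha$, and $H=\infty$ if $\rho$ has no such density. Given $(m,\alpha)$ and $(m',\alpha')$, define the costs
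$$E(x,\rho)=\tfrac12|x-m|^2+H(\rho|\alpha),\qquad E'(x,\rho)=\tfrac12|x-m'|^2+H(\rho|\alpha').$$
We assume that $\lambda$ is a probability measure and that $f,f'$ are bounded.

**Lemma A.1.**

(a) $D=\inf_{x,\rho}\max(E,E')$. The infimum is approached along $x_t=tm+(1-t)m'$, $\rho_t=f^tf'^{\,1-t}\lambda$, with $0<t<1$.

(b) On sets where $m,m',f,f'$ are uniformly bounded, $D$ is uniformly continuous in the means and in $f,f'\in L^1(\lambda)$.

*Proof.* (a) Pointwise minimization gives $D_t=\min[tE+(1-t)E']$, attained at $(x_t,\rho_t)$. Hence $\max(E,E')\ge D$ everywhere.

The function $D_t$ is concave, and its derivative is $\dot D_t=E-E'$ at this minimizer. There,
$$E=D_t+(1-t)\dot D_t,\qquad E'=D_t-t\dot D_t .$$
If $\dot D_t$ vanishes somewhere, both costs equal $D$. Otherwise we may assume by symmetry that $\dot D_t<0$ throughout. Then $E\le D$, and $E'\to D$ as $t\downarrow0$.

(b) By concavity and nonnegativity, restricting $t$ to $[t_0,1-t_0]$ loses at most a factor $1-t_0$. On that interval, the functions $(f,f')\mapsto f^tf'^{\,1-t}$ are equicontinuous on bounded sets. ∎

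**Lemma A.2.** Let $P$ be the law of a vector $\mathcal N(\sqrt q\,(m+o(1)),\mathrm{Id})$ together with an independent Poisson process of intensity $q\alpha$. Define $P'$ likewise. Then
$$\int\min(dP,dP')\ge e^{-q(D+o(1))}.$$
For $\lambda=\nu$, the same holds w.h.p. if the process is replaced by independent Bernoulli$(qf(\xi_j)/N)$ variables, for $(1-o(1))N$ known types $\xi_j$ drawn from $\nu$.

*Proof.* Let $P_t$ be the law of the same form with parameters $(x_t,\rho_t)$, and let $f_t=f^tf'^{\,1-t}$. Under $P_t$, the variable $\log(dP_t/dP)$ has mean $q(E(x_t,\rho_t)+o(1))$. Its variance is $O(q)$, because $f_t\log^2(f_t/f)$ is bounded. In the Bernoulli case this uses $q=o(N)$ and the law of large numbers for the types. The same holds for $P'$.

Thus, with $P_t$-probability at least $1/2$, both log-likelihood ratios are at most $q(\max(E,E')+o(1))$. Integrate over this event and apply Lemma A.1(a). ∎

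Now suppose that a type $\zeta\sim\nu$ produces an observation with law $P_\zeta$. For labels $c\ne c'$, the Bayes error for $y(\zeta)$ is at least
$$\int_{y(\zeta)=c}\int_{y(\zeta')=c'}\Big[\int\min(dP_\zeta,dP_{\zeta'})\Big]\,\nu(d\zeta')\,\nu(d\zeta).\tag{A.1}$$
We use this on small neighborhoods of a minimizing pair of types. They have positive measure, and $D$ is nearly minimal on them by Lemma A.1(b).

### A.2 Proof of Theorem 3.2

If $\kappa=0$, we also reveal $U$ to the estimator.

*Step 1: resampling.* For $i\in\mathbb U$, resample $\xi_i$ from its conditional law given the data and all other types. Let $\beta_i$ be the probability, given the data and the original types, that its label changes. The old and new type vectors are exchangeable given the data.

Let $\mathcal E$ be the set of nodes that the estimator gets wrong. Exchanging the two vectors gives, for every $r\ge0$,
$$\mathbb E\Big[\mathbf 1_{\{|\mathcal E|\le r\}}\sum_{i\in\mathbb U\setminus\mathcal E}\beta_i\Big]\le\mathbb E\big[|\mathcal E|\,\mathbf 1_{\{|\mathcal E|\le r+1\}}\big]\le r+1 .$$
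Hence, for $r'>r$,
$$\mathbb P\Big(|\mathcal E|\le r,\ \sum_i\beta_i\ge r'\Big)\le\frac{r+1}{r'-r}.$$
Take $r=Ne^{-(I+\varepsilon)q}$. It suffices to prove that w.h.p.
$$\sum_i\beta_i\ge Ne^{-(I+3\varepsilon/4)q}.\tag{A.2}$$

*Step 2: independent problems.* Fix $\mathcal R\subset\mathbb U$ of size $\lceil Ne^{-\varepsilon q/4}\rceil$, and write $m_j=m(\xi_j)$. Suppose first that $\kappa>0$. Given the types and features in a set $S$, the rows of $U$ are independent Gaussian vectors. Their common covariance and the mean of $U$ are
$$C_S=\Big(d\,\mathrm{Id}+q\sum_{j\in S}m_jm_j^\top\Big)^{-1},\qquad \widehat U_S=\sqrt q\sum_{j\in S}X_jm_j^\top C_S .$$
Put $\widehat U=\widehat U_{\mathcal R^c}$ and $\widehat U_i=\widehat U_{\{i\}^c}$. Substituting the definition of $X_j$ and using $|\mathcal R|=o(N)$ gives, in probability,
$$\widehat U^\top U\to Q,\qquad \widehat U^\top\widehat U\to Q^2+\kappa\Sigma(\Sigma+\kappa\,\mathrm{Id})^{-2}=Q,\qquad \max_{i\in\mathcal R}\|\widehat U_i-\widehat U\|\to0 .$$
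If $\kappa=0$, put $\widehat U=U$. In both cases $\Pi=\widehat U(\widehat U^\top\widehat U)^{-1/2}$ satisfies $\Pi^\top U\to Q^{1/2}$.

Condition on $U$ and on the types and features outside $\mathcal R$. For $i\in\mathcal R$, let $o_i=(\Pi^\top X_i,(A_{ij})_{j\notin\mathcal R})$. The pairs $(\xi_i,o_i)$ are independent and identically distributed.

Let $\widetilde\beta_i$ be the posterior mass, given $o_i$, of the labels other than $y_i$. Its mean is at least the Bayes error. By (A.1), Lemma A.2 and Fubini's theorem, this is w.h.p. at least $e^{-(I+\varepsilon/4)q}$. Since $0\le\widetilde\beta_i\le1$, Chebyshev's inequality gives, w.h.p.,
$$\sum_{i\in\mathcal R}\widetilde\beta_i\ge\tfrac12Ne^{-(I+\varepsilon/2)q}.\tag{A.3}$$

*Step 3: comparing the posteriors.* Given the types and the $o_i$, each node has a neighbor in $\mathcal R$ with probability $O(q|\mathcal R|/N)=o(1)$. Discarding these nodes removes a vanishing share of the sum in (A.3). For the other nodes, the missing edges inside $\mathcal R$ multiply the likelihood by $1-o(1)$, uniformly in the candidate type.

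If $\kappa=0$, then $\Pi^\top X_i$ is sufficient, so the two feature likelihoods are proportional. If $\kappa>0$, the law of $X_i$ given the other nodes and $\xi_i=\zeta$ is
$$\mathcal N\big(\sqrt q\,\widehat U_im(\zeta),\,(1+v_\zeta)\mathrm{Id}\big),\qquad v_\zeta=O(q/d).$$
W.h.p. $|X_i|^2=d+o(d)$ for all $i$. Up to a term independent of $\zeta$, the log-likelihood is therefore
$$\sqrt q\,m(\zeta)^\top\widehat U_i^\top X_i-\tfrac q2|\widehat U_im(\zeta)|^2+o(q).$$

The vector $z_i$ is independent of $\widehat U$ and $\widehat U_i$. For large $C$, we can thus discard an expected number of at most $|\mathcal R|e^{-(I+\varepsilon)q}$ further nodes and assume
$$|\Pi^\top z_i|\le C\sqrt q,\qquad |(\widehat U_i-\widehat U)^\top z_i|\le C\sqrt q\,\|\widehat U_i-\widehat U\| .$$
The log-likelihood then equals
$$\sqrt q\,m(\zeta)^\top Q^{1/2}\Pi^\top X_i-\tfrac q2m(\zeta)^\top Qm(\zeta)+o(q),$$
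uniformly in $\zeta$. So does the feature log-likelihood used in $\widetilde\beta_i$.

Hence $\beta_i\ge e^{-o(q)}\widetilde\beta_i$ for all remaining nodes, and (A.3) implies (A.2). ∎

### A.3 Proof of Theorem 3.6(b)

The hypothesis implies $q=O(\log N)$. Consider the branching process in which the root has type drawn from $\nu$, and the children of a node of type $\xi$ form a Poisson process of intensity $qK_\xi$.

By induction, the law of the depth-$\ell$ tree with features below a node of type $\zeta$ depends only on $\chi_\ell(\zeta)$. The depth-$L$ tree is therefore a randomized function of the root's feature vector and of a Poisson process of intensity $q(\chi_{L-1})_\#K_\xi$. By (A.1) and Lemma A.2, every rule errs on it with probability at least $e^{-(I_L+o(1))q}$.

The tree has more than $N^{1/3}$ nodes with probability at most $e^{-N^c}$ for some $c>0$. A typed tree with $v\le N^{1/3}$ nodes has the same density in the graph as in the branching process, up to a factor $\exp(O(v^2q^2/N))=1+o(1)$. The error probability $P_e$ on the graph is thus also at least $e^{-(I_L+o(1))q}$.

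It remains to show that the number $Z$ of errors concentrates. Generate each edge by comparing its probability with a uniform variable. For each $j$, group together $\xi_j$, $z_j$ and the uniform variables of the pairs $(j,l)$, $l>j$. Take one independent copy of all these variables.

All graphs obtained by resampling one group lie, together with the original graph, inside one Erdős–Rényi graph of mean degree $Cq$. Let $b_i$ be the size of the ball of radius $2L$ around $i$ in this graph. Resampling group $j$ affects only the nodes within distance $L$ of $j$. The Efron–Stein and Hölder inequalities give, for every fixed $r>1$,
$$\operatorname{Var}Z\le\sum_i\mathbb E\big[\mathbf 1_{\{i\text{ is misclassified}\}}\,b_i^2\big]\le C_r\,Nq^{4L}P_e^{1-1/r}.$$
For large $r$ this is $o((NP_e)^2)$. Chebyshev's inequality completes the proof. ∎

## Appendix B. Analysis of the spectral inputs

Let $K^*=(1-\delta)K$. Let $m^*=m$ in the low-dimensional case and $m^*=\sqrt{1-\delta}\,Q^{1/2}m$ otherwise.

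Let $u(\xi)$ list orthonormal eigenfunctions of $K$ with eigenvalues of modulus above $\eta$. They are continuous, because $\xi\mapsto K(\xi,\cdot)$ is continuous into $L^2(\nu)$. Distances between finite measures are taken in the bounded-Lipschitz metric.

**Lemma B.1.** After one orthogonal transformation of all the $x_i$ and one of all the $u_i$, the following hold.

- **(P1)** Given the types, the features and $A^0$, the edges of $A^1$ are independent. Their probabilities $\pi_{ij}\le Cq/N$ depend only on the types and $A^0$, and
$$\max_i\operatorname{dist}\Big(q^{-1}\sum_j\pi_{ij}\delta_{\xi_j},\,K^*_{\xi_i}\Big)\to0\quad\text{in probability}.$$
- **(P2)** W.h.p., uniformly in $i$,
$$|x_i-m^*(\xi_i)-z_i'/\sqrt q|=o(1)\,(1+|z_i'|/\sqrt q).$$
Each $z_i'$ is standard Gaussian and independent of the types and the graphs.
- **(P3)** $N^{-1}\sum_j|u_j-u(\xi_j)|^2\to0$ in probability.

*Proof.* For (P1), put $P_{ij}=qK(\xi_i,\xi_j)/N$ for $i\ne j$, and $P_{ii}=0$. Then
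$$\pi_{ij}=(1-A^0_{ij})\frac{(1-\delta)P_{ij}}{1-\delta P_{ij}}.$$
The maximum degree of $A^0$ is $o(N)$ w.h.p. Apply Hoeffding's inequality, with a union bound over $i$ and over a finite net of test functions.

For (P3), we use [27, Theorem 2.1]. It concerns a graph with independent edges whose largest edge probability is $\Delta/N$. With probability at least $1-1/N$, deleting the edges at any set of at most $10N/\Delta$ nodes leaves an adjacency matrix within $C(\sqrt\Delta+\sqrt{\Delta'})$ of the original expectation in operator norm. Here $\Delta'$ is the remaining maximum degree.

By Chebyshev's inequality, Algorithm 1 deletes the edges at $o(N/q)$ nodes w.h.p. The trimmed matrix is therefore within $O(q^{3/4})$ of $\delta P$.

Replace $K$ in $P/q$ by a finite part of its eigenfunction expansion. The expected squared Frobenius error tends to the sum of the omitted squared eigenvalues, which can be made arbitrarily small. The sampled eigenfunctions are asymptotically orthonormal. Weyl's inequality and the Davis–Kahan theorem now give (P3).

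In the low-dimensional case, (P2) is immediate. In the other case, let $\mathbf m$ and $\mathbf e$ have rows $m(\xi_j)$ and $e_j$. Standard bounds for Gaussian matrices give
$$\big\|X^0X^{0\top}-\lceil\delta d\rceil\,\mathrm{Id}-\delta q\,\mathbf m\mathbf m^\top\big\|=o(Nq)+O(N\sqrt q+\sqrt{Nd})=o(Nq).$$
Hence $\|\mathbf e-\mathbf m\Sigma^{-1/2}O\|_F=o(\sqrt N)$ for an orthogonal matrix $O$. In particular, $\max_j|e_j|=o(\sqrt N)$.

The matrix $\mathbf e$ is independent of the second block $U^1$ of $U$ and of the noise in $X^1$. Thus $\Gamma$ is $U^1\mathbf m^\top\mathbf e/N$ plus an independent matrix of $\mathcal N(0,1/(Nq))$ entries. Consequently,
$$O\Gamma^\top\Gamma O^\top\to(1-\delta)(\Sigma+\kappa\,\mathrm{Id}),\qquad O\Gamma^\top U^1\to(1-\delta)\Sigma^{1/2}.$$
Let $\Gamma_i$ omit the $i$th term of $\Gamma$. Since $\max_i|X_i^1|=O(\sqrt{Nq})$, we have $\max_i\|\Gamma_i-\Gamma\|\to0$. Finally,
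$$x_i=(\Gamma^\top\Gamma)^{-1/2}\Gamma_i^\top\big(U^1m(\xi_i)+z_i^1/\sqrt q\big),$$
and $\Gamma_i$ is independent of $z_i^1$. So $Ox_i$ satisfies (P2) with $z_i'=O(\Gamma_i^\top\Gamma_i)^{-1/2}\Gamma_i^\top z_i^1$. ∎

These orthogonal transformations preserve the class of $B$-networks. They also preserve the laws of the training noise and of the initialization, and gradient descent is equivariant under them. We may therefore assume that they have been applied.

Let $I_L^*$ be the quantity (3.2) for $K^*$ and $m^*$, with initial colors $\chi_0=(m^*,u)$.

**Lemma B.2.** $\liminf_{\eta\to0}I_L^*\ge(1-\delta)I$.

*Proof.* Almost every row $K(\xi,\cdot)$ lies in the closed span of the eigenfunctions with nonzero eigenvalues. By continuity and full support, every row does. The rows form a compact subset of $L^2(\nu)$, so their projections on the retained eigenfunctions converge to them uniformly as $\eta\to0$.

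Conditional expectation given $\chi_{L-1}$ approximates a row at least as well as this projection. The divergence between two pushforwards is the divergence between the corresponding conditional expectations. By Lemma A.1(b), $I_L^*$ tends to the minimum of $D(m^*(\xi),K_\xi^*;m^*(\xi'),K_{\xi'}^*)$ over pairs with different labels. This minimum is at least $(1-\delta)I$. ∎

From now on we drop the stars on $K$ and $m$. In the setting of Section 3.5, properties (P1)–(P3) hold with the original $K,m$ and with $u$ absent, and $I_L^*=I_L$. The next two appendices cover both settings.

## Appendix C. Large deviations for message-passing networks

We treat the test input ($w=q$) and the training input ($w=k$) together. For the training input, limits are taken as $N\to\infty$ and then $k\to\infty$.

The *view* of node $i$ is
$$v_i=(\xi_i,x_i,\rho_i),\qquad \rho_i=\frac1w\sum_jA_{ij}\delta_{\xi_j},$$
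where $A$ and $x$ belong to the input under consideration. For $v=(\xi,x,\rho)$, put
$$J(v)=\tfrac12|x-m(\xi)|^2+H(\rho|K_\xi),\qquad S(s)=\{v:J(v)\le s\}.$$
The variational formula for relative entropy gives $J=\sup_{b,f}\Psi_{b,f}$, over $b\in\mathbb R^p$ and continuous $f$, where
$$\Psi_{b,f}(v)=\langle b,x-m(\xi)\rangle-\tfrac12|b|^2+\int f\,d\rho-\int(e^f-1)\,dK_\xi .$$
Each $\Psi_{b,f}$ is continuous. Thus $S(s)$ is closed, has bounded $x$ and bounded mass, and is compact.

### C.1 The output is determined by the view

For a network (2.1), define the typical states by $\bar h^0=m$ and
$$\bar G_\ell(\xi)=G_\ell(\bar h^{\ell-1}(\xi),u(\xi)),\qquad \bar h^\ell(\xi)=F_\ell\Big(\bar h^{\ell-1}(\xi),\int\bar G_\ell\,dK_\xi\Big).$$
For a view $v$, define
$$h^0(v)=x,\qquad h^\ell(v)=F_\ell\Big(h^{\ell-1}(v),\int\bar G_\ell\,d\rho\Big),\qquad g(v)=R(h^L(v)).$$
The *margin* at $v$ is $g_{y(\xi)}(v)-\max_{c\ne y(\xi)}g_c(v)$. The margin at a node is defined in the same way from $g_i$.

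Fix a tolerance $\gamma>0$. We use three notions, none of which depends on the network.

- A node $j$ is *$0$-good* if $|x_j-m(\xi_j)|+|u_j-u(\xi_j)|\le\gamma$.
- It is *$\ell$-good* if it is $0$-good, $\operatorname{dist}(\rho_j,K_{\xi_j})\le\gamma$, and at most $\gamma w$ of its neighbors are not $(\ell-1)$-good. By induction, this implies $(\ell-1)$-goodness.
- A node $i$ is *regular* if at most $\gamma w$ of its neighbors fail to be $(L-1)$-good in the graph with $i$ deleted.

**Lemma C.1.** Fix $B$ and a bound on the mass of $\rho$.

(a) The functions $v\mapsto g(v)$, over all $B$-networks, are uniformly equicontinuous on views obeying this bound.

(b) For regular nodes obeying this bound, $|g_i-g(v_i)|\to0$ as $\gamma\to0$ and $w\to\infty$, uniformly over $B$-networks.

*Proof.* (a) Suppose that the functions $\bar h^{\ell-1}$ are equicontinuous over the class. The scalar functions $\langle e,\bar G_\ell\rangle$, $|e|=1$, then form a bounded equicontinuous family. This family is relatively compact in $C(\mathcal X)$. Hence the maps $\rho\mapsto\int\bar G_\ell\,d\rho$ are uniformly equicontinuous on sets of bounded mass, whatever the hidden dimension. This gives equicontinuity of $\bar h^\ell$ and $h^\ell(v)$, and (a) follows by induction.

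(b) Let $\epsilon_\ell$ bound $|h_j^\ell-\bar h^\ell(\xi_j)|$ over nodes $j$ that are $\ell$-good after deleting $i$. The states $h_j^\ell$ are still computed in the full graph. We may take $\epsilon_0=\gamma$.

In the aggregate at such a node, the good neighbors cause an error of at most $C(\epsilon_{\ell-1}+\gamma)$. The other neighbors, apart from $i$, cause at most $2B\gamma$, and node $i$ causes at most $B/w$. Replacing $\rho_j$ by $K_{\xi_j}$ causes an error that vanishes with $\gamma$, by the proof of (a). Thus each $\epsilon_\ell\to0$. The same estimate at $i$, without the last replacement, proves (b). ∎

**Lemma C.2.** For all $\gamma,s>0$, the fraction of irregular nodes is w.h.p. at most $e^{-sw}$. This holds among all nodes and among the labeled nodes.

*Proof.* Let $\mathcal A$ be the event that at most $\vartheta N$ nodes fail to be $\ell$-good at tolerance $\gamma/2$. If $w\ge2/\gamma$, induction on $\ell$ shows that a node that is good at tolerance $\gamma/2$ remains good at tolerance $\gamma$ when any other node is deleted. So $\mathcal A$ implies that at most $\vartheta N$ nodes are bad at tolerance $\gamma$ after deleting $i$.

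This last event does not involve the edges at $i$. By (P1) and the Chernoff bound,
$$\mathbb P\big(\mathcal A\text{ holds and }i\text{ has more than }\gamma w\text{ such neighbors}\big)\le(C\vartheta/\gamma)^{\gamma w}.\tag{C.1}$$

We claim that, for every $\ell$ and every tolerance, the fraction of nodes that are not $\ell$-good tends to zero in probability. For $\ell=0$ this follows from (P2) and (P3). Also $\operatorname{dist}(\rho_j,K_{\xi_j})\to0$ in probability, by (P1) and because $\int f\,d\rho_j$ has conditional variance $O(1/w)$.

For the inductive step, apply (C.1). A node that is good at tolerance $\gamma$ after deleting $i$ is good at tolerance $2\gamma$ in the full graph, again by induction. This proves the claim.

Thus $\mathcal A$ holds w.h.p. for every $\vartheta>0$. Take $\ell=L-1$, and choose $\vartheta$ so that (C.1) is at most $e^{-(s+1)w}$. Markov's inequality finishes the proof. ∎

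### C.2 Which views occur

**Lemma C.3.** Fix $s,\varrho,\varepsilon>0$.

(a) W.h.p., the fraction of nodes with $\operatorname{dist}(v_i,S(s))\ge\varrho$ is $o(e^{-sw})$, among all nodes and among the labeled nodes.

(b) Fix $v\in S(s)$. On the training input, w.h.p. at least $ne^{-(s+\varepsilon)k}$ labeled nodes satisfy $\operatorname{dist}(v_i,v)<\varrho$.

*Proof.* (a) By (P2), after halving $\varrho$, we may take $x_i$ to be $m(\xi_i)+w^{-1/2}z$ with $z$ standard Gaussian. The exceptional nodes form a fraction smaller than $e^{-Cw}$ for any fixed $C$.

Outside a compact set of views, either $\Psi_{0,1}$ or some $\Psi_{b,0}$, with $\pm b$ a coordinate vector, exceeds $s+1$. Each remaining view at distance at least $\varrho$ from $S(s)$ has $\Psi_{b,f}>s$ for some $b,f$. By compactness, all views at distance at least $\varrho$ are covered by finitely many sets $\{\Psi_{b,f}\ge s'\}$, for some $s'>s$.

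Condition on the types and $A^0$. The Gaussian moment generating function, the inequality $1+t\le e^t$ and (P1) give, w.h.p. and uniformly in $i$,
$$\mathbb E\exp\big(w\Psi_{b,f}(v_i)\big)\le e^{o(w)}.$$
Each covering set thus has probability at most $e^{-(s'-o(1))w}$. Apply Markov's inequality.

(b) Fix $k$ and let $N\to\infty$. By (P1), (P2) and Poisson approximation, the views of two distinct labeled nodes converge to independent copies of
$$\big(\xi,\ m(\xi)+k^{-1/2}z,\ k^{-1}\mathrm{Poisson}(kK_\xi)\big),\qquad\xi\sim\nu .$$
Call this law $P_k$. Since $n\to\infty$, the empirical law of the labeled views converges to $P_k$ in probability. It suffices to show that $P_k$ gives the ball around $v$ mass at least $e^{-(s+\varepsilon/2)k}$ for large $k$.

Write $v=(\xi,x,rK_\xi)$. By truncation we may assume that $r$ is bounded above and away from zero. This changes $v$ and $J(v)$ by arbitrarily little. For $\zeta$ near $\xi$, the view $v_\zeta=(\zeta,x,rK_\zeta)$ is close to $v$, and $J(v_\zeta)$ is close to $J(v)$, by $L^1$ continuity of the kernel.

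Given the type $\zeta$, shift the Gaussian mean to $x$ and tilt the intensity by $r$. Under the tilted law the view converges to $v_\zeta$, and $k^{-1}$ times the log-likelihood ratio converges to $J(v_\zeta)$. Changing measure and integrating over a small ball of types gives the claim. ∎

### C.3 Proof of Theorem 3.3

Put $s_0=s-\varepsilon$. Using Lemma C.1, choose $\varrho$ and $\gamma$ with the following property for large $w$. If a regular node has its view within $2\varrho$ of some $v\in S(s_0)$, then it has the label of $v$, and its margin is within $\varepsilon/8$ of the margin at $v$ for every $B$-network.

Cover $S(s_0)$ by finitely many balls of radius $\varrho$ with centers in $S(s_0)$. By Lemmas C.2 and C.3(b), w.h.p. each ball contains the training views of at least $\frac12ne^{-(s_0+\varepsilon/4)k}$ regular labeled nodes.

Take any $B$-network with $\mathcal L\le e^{-sk}$. In each ball, one of these nodes has loss at most $2e^{-3\varepsilon k/4}$. A node with margin $\Delta$ has loss at least $\log(1+e^{-k\Delta})$. For large $k$, this node therefore has margin at least $\varepsilon/2$. The margin at every center is then at least $3\varepsilon/8$.

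It follows that every regular test node whose view is within $\varrho$ of $S(s_0)$ has margin at least $\varepsilon/4$, and is classified correctly. By Lemmas C.2 and C.3(a), the other nodes form a fraction $o(e^{-s_0q})$. None of the events used depends on the network. ∎

## Appendix D. Analysis of gradient descent

### D.1 A good readout exists at initialization

For a separable Hilbert space, let $Z$ be its isonormal Gaussian process and $Z_0$ an independent standard Gaussian variable. Define
$$\Phi(a)=\tanh(Z(a)+Z_0)\in L^2 .$$
This map is $1$-Lipschitz and bounded by one. It is the infinite-width version of a tanh layer. The last step of the next proof is the usual argument for universality of the Gaussian kernel; see [28].

**Lemma D.1.** Let $\sigma$ be a finite signed measure on a compact subset $\mathcal K$ of the Hilbert space. If $\int\Phi\,d\sigma=0$, then $\sigma=0$. Consequently, $\Phi$ is injective, and the functions $\langle\Phi(a),\Phi(\cdot)\rangle$, $a\in\mathcal K$, span a dense subspace of $C(\mathcal K)$.

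*Proof.* For almost every $Z$, the function $b\mapsto\int\tanh(Z(a)+b)\,\sigma(da)$ vanishes identically. Differentiate in $b$. The Fourier transform of $\operatorname{sech}^2$ has no zeros, so $Z_\#\sigma=0$. Therefore
$$0=\mathbb E\Big|\int e^{iZ(a)}\sigma(da)\Big|^2=\sum_{j\ge0}\frac1{j!}\Big\|\int a^{\otimes j}e^{-|a|^2/2}\,\sigma(da)\Big\|^2 .$$
The Stone–Weierstrass theorem gives $\sigma=0$.

A measure annihilating the stated span has $\|\int\Phi\,d\sigma\|^2=0$. Density follows from the Hahn–Banach theorem. ∎

**Lemma D.2.** Let $0<s_1<I_L^*$. There is $B\ge4$ such that, with probability tending to one as $M\to\infty$, the initial tanh network has the following properties.

- All hidden matrices have operator norm at most $3\sqrt M$.
- Some $\Theta^*$ with $\|\Theta^*\|_F\le B$ gives $\Theta^*h^L(v)$ margin at least $s_1+1$ on $S(s_1)$.

*Proof.* The first property is the standard bound for Gaussian matrices.

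For the second, consider first the network with $F_\ell=G_\ell=\Phi$, and mark its states by $\infty$. By Lemma D.1, $\bar h_\infty^\ell(\xi)$ determines both $\bar h_\infty^{\ell-1}(\xi)$ and the pushforward of $K_\xi$ under $(\bar h_\infty^{\ell-1},u)$. By induction, $\chi_\ell$ is a function of $(\bar h_\infty^\ell,u)$. This function is continuous, by compactness.

For the same reason, the input to the last layer,
$$a(v)=\Big(h_\infty^{L-1}(v),\ \int\bar G_{L,\infty}\,d\rho\Big),$$
determines $x$ and $(\chi_{L-1})_\#\rho$.

Suppose that $v,v'\in S(s_1)$ have different labels and $a(v)=a(v')$. Pushforward does not increase $H$. The common pair $(x,(\chi_{L-1})_\#\rho)$ therefore has cost at most $s_1$ under both types. Lemma A.1(a) gives $I_L^*\le s_1$, a contradiction.

So the classes have disjoint compact images under $a$, and their indicator functions are continuous on $a(S(s_1))$. By Lemma D.1, there are finitely many views $v^j$ and vectors $\alpha_j\in\mathbb R^{\mathcal Y}$ such that
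$$\sum_j\alpha_j\big\langle h_\infty^L(v^j),h_\infty^L(v)\big\rangle$$
has margin at least $s_1+2$ on $S(s_1)$.

At finite width, condition on the earlier layers. An inner product between two outputs of a tanh layer is then an average of $M$ independent bounded variables. Its mean is a continuous function of the Gram matrix of the two inputs. Inner products between aggregates are double integrals of such inner products. Induction and bounded convergence give
$$\langle h^L(v),h^L(v')\rangle\to\langle h_\infty^L(v),h_\infty^L(v')\rangle\tag{D.1}$$
in probability.

Take $\Theta^*=\sum_j\alpha_jh^L(v^j)^\top$, whose norm is at most $\sum_j|\alpha_j|$. Lemma C.1(a) makes the convergence of $\Theta^*h^L(v)$ uniform on $S(s_1)$. ∎

### D.2 Proofs of Theorems 3.4 and 3.6(a)

For Theorem 3.4, choose $\delta$ and $\eta$ so that $s<I_L^*$, using Lemma B.2. For Theorem 3.6(a), this inequality is the hypothesis. Fix $s<s_1<I_L^*$, and take $B$ and $\Theta^*$ from Lemma D.2.

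*Step 1: a readout with small loss.* Put $\Theta^\circ=k\Theta^*$, so that $g=\Theta^*h^L$. By Lemma C.1, regular nodes with views close enough to $S(s_1)$ have loss at most $|\mathcal Y|e^{-s_1k}$.

By Lemmas C.2 and C.3(a), the other labeled nodes form a fraction at most $e^{-s_1k}$. Each has loss at most $\log|\mathcal Y|+2Bk$, because $|h_i^L|\le1$. Thus $\mathcal L(\Theta^\circ)\le e^{-sk}$ for large $k$. The required size of $k$ does not depend on $M$.

*Step 2: frozen hidden layers.* With the hidden weights held at their initial values, $\mathcal L$ is convex and $1$-smooth in $\Theta$. Its gradient iterates $\widetilde\Theta_t$ decrease the loss and satisfy
$$\|\widetilde\Theta_{t+1}-\Theta^\circ\|_F^2\le\|\widetilde\Theta_t-\Theta^\circ\|_F^2-2\big(\mathcal L(\widetilde\Theta_{t+1})-\mathcal L(\Theta^\circ)\big).$$
Summing over $t<T=\lceil e^{sk}\rceil$ gives
$$\mathcal L(\widetilde\Theta_T)\le(1+B^2k^2)e^{-sk},\qquad \|\widetilde\Theta_T\|_F\le Bk+\sqrt{B^2k^2+4}\le3Bk.\tag{D.2}$$

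*Step 3: training all layers.* Let $\mathbf W$ be the collection of hidden matrices divided by $\sqrt M$. On the convex set where each of them has operator norm at most $4$, induction on the layers gives
$$|h_i^L(\mathbf W)-h_i^L(\mathbf W')|\le C\omega_i\|\mathbf W-\mathbf W'\|_F,\qquad \omega_i=\sum_{\ell=0}^Lk^{-\ell}\sum_j(A^\ell)_{ij}(1+|x_j|+|u_j|).$$
Here $A^\ell$ is the $\ell$th power of the training adjacency matrix. By (P1)–(P3), the average $\bar\omega$ of $\omega_i$ over $\mathbb L$ is bounded in probability as $N\to\infty$. It does not depend on $M$.

The gradient in $\Theta$ has norm at most $\sqrt2$, so $\|\Theta_t\|_F\le2T$ throughout training. One gradient step then changes $\mathbf W$ by at most $CT\bar\omega/M$. For large $M$ the iterates stay in the convex set above, and the states $h_i^L$ move by at most $CT^2\bar\omega^2/M$ on average over $\mathbb L$.

The gradients in $\Theta$ therefore differ from those of Step 2 by at most $CT^3\bar\omega^2/M$. The gradient map of Step 2 is nonexpansive. Hence the final readout and loss differ from those in (D.2) by at most $C(T)\bar\omega^2/M$.

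Take $k$ large and then $M$ large. With probability at least $1-\varepsilon/2$ for large $N$, the trained network is a $4B$-network with $\mathcal L\le e^{-(s-\varepsilon/2)k}$. Theorem 3.3, applied with $4B$, $s-\varepsilon/2$ and $\varepsilon/2$, completes the proof. ∎

### D.3 Proof of Proposition 3.7

Without thinning, all but a vanishing fraction of the labeled views converge to $v_\pm=(\pm1,\pm\mu,K_\pm)$, in equal proportions.

Let $N\to\infty$ and then $M\to\infty$. By Lemmas C.1 and C.2, (D.1) and Step 3 above, training converges to gradient descent on the readout with these two data points. By symmetry, the limiting difference of the two logits is a positive multiple of
$$\langle\Phi(a(v_+)),\Phi(a(v))\rangle-\langle\Phi(a(v_-)),\Phi(a(v))\rangle .$$

The vectors $a(v_\pm)$ have equal norms. At fixed variances, Gaussian integration by parts shows that $\mathbb E\tanh Z\tanh Z'$ is strictly increasing in the covariance. The displayed difference thus has the sign of $\langle a(v_+)-a(v_-),a(v)\rangle$.

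Write $a(v_\pm)=(\pm\mu,\zeta_\pm)$. Then $|\zeta_+|=|\zeta_-|$, and
$$|\zeta_+-\zeta_-|=\tfrac12|a-b|\,|\Phi(\mu)-\Phi(-\mu)|\le|a-b|\mu .$$
At the view $v=(+1,x_0,K_+)$, the inner product equals
$$2\mu x_0+\tfrac12|\zeta_+-\zeta_-|^2\le2\mu x_0+\tfrac12(a-b)^2\mu^2 .$$
By hypothesis, we can choose $x_0<-(a-b)^2\mu/4$ with $(x_0-\mu)^2/2<1$. The limiting network misclassifies this view.

Since $q=\log N$, w.h.p. some unlabeled node of class $+1$ has $x_i$ in any prescribed neighborhood of $x_0$. Choose such a node without looking at the edges. By (P1) and (C.1), it is w.h.p. regular, and $\rho_i$ is close to $K_+$. Lemma C.1 shows that it is misclassified. ∎
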